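# The Exact Privacy of a Conversation with a KL-regularized Policy, and the Price of Steering It

Claude

*Autonomous unpublished manuscript*

## Abstract

One action drawn from a KL-regularized optimal policy is differentially private. A deployed policy takes many actions, and between them a user or a tool replies. We ask how much this other party can learn, and how the answer depends on how far its replies stray from the model for which the policy was optimized. Let $c$ be the privacy level of one action. For replies that follow the model, we compute in closed form the worst-case $(\epsilon,\delta)$ curve of the whole transcript over all horizons. It equals the curve of a single action up to an explicit threshold and decays exponentially afterwards. For a user who departs from the model by $\kappa$ nats, the worst-case Rényi divergence of order $\alpha$ grows as $\alpha\lambda(\kappa+O(\log\kappa))$, with an explicit $\lambda\le c^2/16$. This holds below a critical order, from which on the divergence is unbounded. A stopping rule that never reads the data enforces the same rate against arbitrary users. The proofs use Burkholder's method for martingale transforms.

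## 1 Introduction

Policies trained on sensitive data, such as human preference labels, are usually regularized towards a reference policy in KL divergence. Zhang et al. (2025) observed that this already provides differential privacy (DP). The optimal policy is an exponential mechanism, so one sampled action is $c$-DP, where $c$ is at most twice the sensitivity of the reward divided by the regularization strength. For several actions they appeal to composition, under which the privacy loss grows at least as the square root of their number.

For actions within one episode, composition can be very wasteful. If transitions are deterministic, as in token-by-token generation, the episode is a single exponential mechanism and costs $c$ at any length. A conversation is different. The other party's replies are random, the transcript is no longer a Gibbs sample, and the other party may be the one trying to learn the data. It can keep the dialogue at points where the next action is informative, but to do so it must reply in ways that the policy's model considers unlikely.

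This suggests a question: *at what rate can a user convert departures from the model into privacy loss, and how much leaks when there are none?* We determine both quantities. Our contributions are as follows.

- We find the exact worst-case $(\epsilon,\delta)$ curve of a transcript when the user follows the model (Theorem 1). On a range that includes all $\epsilon\le c/2$, a conversation of any length has the same worst case as one action.
- We find the exact exchange rate $\lambda$ between steering and Rényi privacy, and the exact range of orders in which it applies (Theorem 2). For small $c$, two nats of steering are worth one fresh sample from the policy.
- We attain this rate against every user by halting when the surprisal of the user's messages exceeds a budget (Theorem 3).
- We apply the results to multi-turn RLHF, and we obtain the optimal exponent in a recent coverage inequality of Liu (2026).

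## 2 Related works

**Privacy from intrinsic randomness.** Zhang et al. (2025) treat single-stage bandits and RLHF through the exponential mechanism of McSherry and Talwar (2007). Later work covers best-of-$N$ sampling (Jain et al., 2026), randomized value iteration (Lu et al., 2026) and token sampling (Yang and Zhu, 2026). These papers account for repeated outputs by composition.

**Composition and filters.** Dong et al. (2020) characterize optimal composition of exponential mechanisms, and we use their notion of range in place of sensitivity. By Cesar and Rogers (2021), $H$ such mechanisms have Rényi divergence at most $\alpha Hc^2/8$. These results treat the mechanisms as unrelated, whereas the turns of a conversation are linked by a Bellman equation. Theorem 3 is a privacy filter in the spirit of Rogers et al. (2016) and Feldman and Zrnic (2021). Their filters add up the privacy costs of the outputs, while ours adds up the surprisal of the inputs.

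**Path laws of regularized policies.** The closest result is due to Liu (2026, Theorem 7 ff. on coverage by the reference policy). In discounted MDPs he bounds a Rényi divergence of order $1+1/(6c)$ between the path laws of the regularized optimum and the reference policy, using a martingale decomposition and Khasminskii's argument. His bound is not phrased in terms of privacy, but it already shows the order $\epsilon=O(c\log(1/\delta))$ in that setting. What is new in Theorem 1 is the exact curve. We know of no earlier counterpart of Theorems 2 and 3.

**Sharp martingale inequalities.** Our method of proof is that of Burkholder (1984, 1991), including the idea of gluing a bi-affine function to an exponential one. See Stolyarov et al. (2023) and Vasyunin and Zatitskii (2024) for the theory for bounded martingales on a strip. Here one coordinate is a likelihood ratio, so the domain is curved. Steering also changes the law of the other coordinate.

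## 3 Preliminaries and Problem Formulation

### 3.1 Multi-turn decision making with KL-regularization

Let $\mathcal S$ and $\mathcal A$ be finite sets of messages and actions. At turn $h\le H$ the agent sees the history $x_h=(s_1,a_1,\dots,s_h)$ and chooses $a_h$. The transcript is $\tau=(x_H,a_H)$.

A model $T(s\mid x,a)$ of the next message, a reference policy $\pi_0$ with full support, and a strength $\eta>0$ are public. The dataset $\mathcal D$ enters through a reward $r(\tau;\mathcal D)$, which may include per-turn rewards and pessimism penalties. The objective is
$$
\mathbb E_{\pi,T}\Big[r(\tau;\mathcal D)-\eta\sum_{h=1}^H\log\frac{\pi(a_h\mid x_h)}{\pi_0(a_h\mid x_h)}\Big].
$$
It is maximized by the soft Bellman policy (Ziebart et al., 2010; Shani et al., 2024). Starting from $Q(\tau)=r(\tau;\mathcal D)$, define
$$
V(x)=\eta\log\sum_a\pi_0(a\mid x)e^{Q(x,a)/\eta},\qquad Q(x,a)=\sum_sT(s\mid x,a)V(x,a,s), \tag{1}
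$$
and put $\widetilde\pi(a\mid x;\mathcal D)=\pi_0(a\mid x)e^{(Q(x,a)-V(x))/\eta}$.

An instance has **range $c>0$** if, for all neighboring $\mathcal D,\mathcal D'$, the function $(r(\cdot;\mathcal D')-r(\cdot;\mathcal D))/\eta$ takes values in an interval of length $c$. A reward of sensitivity $\Delta r$ gives range $2\Delta r/\eta$. All our proofs treat one pair of datasets at a time, so they also apply to data-dependent sensitivity bounds.

### 3.2 Users

The actual messages come from a **user** $U(s\mid x,a)$, which may differ from $T$. The opening message $s_1$ is always unrestricted. Put
$$
Z(\tau)=\prod_{h=1}^{H-1}\frac{U(s_{h+1}\mid x_h,a_h)}{T(s_{h+1}\mid x_h,a_h)}.
$$
A user is **faithful** if $U=T$. It has **steering budget $\kappa$** if $Z\le e^\kappa$ on every transcript it can produce.

### 3.3 Differential privacy

Fix a user and neighboring datasets $\mathcal D,\mathcal D'$. Let $\pi,\pi'$ be the two optimal policies and $P,P'$ the two laws of the transcript. Expectations are taken under $P$. For every user, $dP'/dP=e^L$ with
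$$
L=\sum_h\log\frac{\pi'(a_h\mid x_h)}{\pi(a_h\mid x_h)}.
$$
The transcript is $(\epsilon,\delta)$-DP if and only if $\mathbb E(e^L-e^\epsilon)_+\le\delta$ for all ordered pairs of neighbors. The Rényi divergence of order $\alpha>1$ is $D_\alpha(P'\|P)=\frac1{\alpha-1}\log\mathbb Ee^{\alpha L}$.

## 4 Differential privacy of conversations

All constants are functions of the unique $u>0$ satisfying
$$
2u+2\sinh u=c .
$$
Define
$$
\epsilon_*=2\sinh u,\qquad \alpha_*=\frac1{1-e^{-u}},\qquad \lambda=2\cosh u-2=\frac1{\alpha_*(\alpha_*-1)} .
$$
We always have $\epsilon_*\ge c/2$ and $\lambda\le c^2/16$ (see Appendix B). As $c\to0$, we have $\epsilon_*\sim c/2$, $\alpha_*\sim4/c$ and $\lambda\sim c^2/16$.

The analysis starts from the following description of the pairs of policies that can occur.

**Lemma 1.** *Fix neighbors in an instance of range $c$, and a closed interval $I$ of length at least $c$. There is an $I$-valued function $W$ on histories and history–action pairs such that*
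$$
\frac{\pi'(a\mid x)}{\pi(a\mid x)}=e^{W(x,a)-W(x)},\qquad W(x,a)=\sum_sT(s\mid x,a)W(x,a,s). \tag{2}
$$
*Conversely, suppose $W$ takes values in an interval of length $c$, satisfies the second identity, and satisfies $e^{W(x)}=\sum_a\pi_0(a\mid x)e^{W(x,a)}$. Then (2) holds for an instance of range $c$ with $\pi=\pi_0$.*

Follow $W$ and the partial sums of $L$ through the alternating moves of the agent and the user, and put $M=W-L$. An agent's move leaves $M$ fixed and is a martingale step for $e^L$. A faithful user's move leaves $e^L$ fixed and is a martingale step for $M$. Thus two martingales take turns, subject to the single constraint $L+M\in I$.

### 4.1 Faithful users

Define
$$
\delta_c(\epsilon)=
\begin{cases}
\dfrac{(e^{c/2}-e^{\epsilon/2})^2}{e^c-1}, & 0\le\epsilon\le\epsilon_*,\\[2ex]
\delta_c(\epsilon_*)\,e^{-(\alpha_*-1)(\epsilon-\epsilon_*)}, & \epsilon>\epsilon_* .
\end{cases}
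$$

**Theorem 1.** *In every instance of range $c$, the transcript of a faithful user is $(\epsilon,\delta_c(\epsilon))$-DP for all $\epsilon\ge0$. For each $c$ and $\epsilon$, no smaller $\delta$ is valid for all horizons, even when $|\mathcal S|=|\mathcal A|=2$.*

**Proof outline.** For $\epsilon\le\epsilon_*$, we majorize $(e^L-e^\epsilon)_+$ by a function that is affine in each of $e^L$ and $M$, and whose expectation is therefore conserved. For larger $\epsilon$, we replace it on a quadrant by a function that is exponential in $L$. The matching example is a long sequence of turns, each of which is slightly likely to end the informative part of the conversation. Appendix C gives the proof.

**Comparison with one action and with composition.** The first branch of $\delta_c$ is the worst-case curve of one exponential mechanism (Dong et al., 2020). Additional turns change only the tail. For $c=0.1$ and $\delta=10^{-6}$, Theorem 1 gives $\epsilon\approx0.272$ at every horizon. The composition bound $\alpha Hc^2/8$, with the standard conversion, gives $\epsilon\approx2.75$ at $H=100$.

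Allowing $\delta>0$ is essential.

**Proposition 1.** *The best pure-DP guarantee valid for faithful users in all instances of range $c$ and horizon $H$ is $\epsilon=Hc$.*

### 4.2 Users who steer

Let $R_\alpha(c,\kappa)$ be the supremum of $D_\alpha(P'\|P)$ over all horizons, instances of range $c$, pairs of neighbors, and users with steering budget $\kappa$.

**Theorem 2.** *Let $\kappa\ge0$. If $\alpha\ge\alpha_*$, then $R_\alpha(c,\kappa)=\infty$. If $1<\alpha<\alpha_*$, then for every $\gamma\in(0,1)$ with $\gamma^2\ge\alpha(\alpha-1)\lambda$,*
$$
\alpha\lambda\kappa\ \le\ R_\alpha(c,\kappa)\ \le\ \frac{\alpha\lambda}{\gamma^2}\Big(\kappa+\log\frac1{1-\gamma}\Big). \tag{3}
$$
*In particular, taking $\gamma=1-1/\kappa$ gives $R_\alpha(c,\kappa)=\alpha\lambda(\kappa+O(\log\kappa))$ as $\kappa\to\infty$.*

**Proof outline.** We look for a supermartingale $e^{\alpha L}Z^{-\theta}b(W)$ that is valid for all users at once. The agent's moves impose a linear differential inequality on $b$. The user's moves require $b^{1/\theta}$ to be concave. Appendix B constructs a function with both properties on an interval whose length equals $c$ precisely when $\theta=\alpha(\alpha-1)\lambda$. The same function identifies the user in the lower bound, who repeatedly nudges $W$ away from the ends of its interval. Appendix D gives the proof.

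**The exchange rate.** The leading term in (3) is linear in $\alpha$, as for a Gaussian mechanism. The upper bound is a truncated concentrated DP guarantee in the sense of Bun et al. (2018). For small $c$, a fresh sample from the policy costs about $c^2/8$ in this currency, and a nat of steering costs about $c^2/16$.

The budget need only hold with high probability, which covers an honest user whom $T$ describes imperfectly.

**Corollary 1.** *Let $c\le1$ and $\delta\in(0,1)$. Suppose that $Z>e^\kappa$ has probability at most $\delta'$ under every dataset. Then the transcript is $(\epsilon,\delta+\delta')$-DP with*
$$
\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}+\frac c2\log(1/\delta),\qquad \rho=\frac{c^2}9(\kappa+\log4).
$$

### 4.3 Arbitrary users

The agent cannot compute $Z$, because it does not know $U$. It can compute the clipped surprisal
$$
\sigma(x_h)=\sum_{j<h}\log\frac1{\max\{T(s_{j+1}\mid x_j,a_j),\,1-\gamma\}},
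$$
which uses only the public model and the transcript.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\kappa\ge0$. Let the agent follow $\widetilde\pi$, but halt without acting at the first history with $\sigma(x_h)>\kappa$. For every user, every horizon, and every $\alpha>1$ with $\alpha(\alpha-1)\lambda\le\gamma^2$,*
$$
D_\alpha(P'\|P)\le\frac{\alpha\lambda}{\gamma^2}\Big(\kappa+\log\frac1{1-\gamma}\Big).
$$
*The worst case over instances of range $c$ and users is at least $\alpha\lambda\kappa$.*

The proof is in Appendix E. Messages that the model predicts with certainty cost nothing. At the other extreme, with $\gamma=3/4$ and $\kappa=(H-1)\log4$, the agent never halts and the bound is at most $0.155\,\alpha Hc^2$. Composition gives $0.125\,\alpha Hc^2$. So at the permitted orders, this accounting loses little even when every message is surprising.

### 4.4 Privacy analysis for multi-turn RLHF

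Let $\phi(\tau)\in\mathbb R^d$ be features with $\|\phi\|\le1$. The dataset consists of public pairs $(\tau_i^1,\tau_i^2)$ with private labels $y_i\in\{0,1\}$, and neighbors differ in one label. Put $z_i=\phi(\tau^1_i)-\phi(\tau^2_i)$, and suppose $\mu=\lambda_{\min}(\sum_iz_iz_i^\top)>0$.

Let $\hat\omega$ maximize the Bradley–Terry likelihood over $\|\omega\|\le B$. Take $r(\tau;\mathcal D)=\langle\hat\omega,\phi(\tau)\rangle-\Gamma(\tau)$, where $\Gamma$ is any penalty that does not depend on the labels, such as the elliptical one.

**Corollary 2.** *Theorems 1–3 give label-DP guarantees for the entire conversation with $c=8(1+\cosh2B)/(\eta\mu)$.*

In its dependence on $\eta$, $\mu$ and $e^{2B}$, this $c$ matches the single-response guarantee of Zhang et al. (2025).

### 4.5 Extensions

**Repeated conversations.** Rényi bounds add under adaptive composition. Hence the upper bounds of Theorems 2 and 3 extend to $k$ conversations with budgets $\kappa_1,\dots,\kappa_k$, with the bracket replaced by $\sum_i\kappa_i+k\log\frac1{1-\gamma}$.

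**Coverage in discounted MDPs.** Consider a finite discounted MDP with rewards in $[0,1]$ and effective horizon $H_{\rm eff}$, and put $c=H_{\rm eff}/\eta$. Kill the path with probability $1/H_{\rm eff}$ after each action. Let $P_0$ and $P_*$ be its laws under the reference policy and the regularized optimum.

Liu (2026) proves $P_0(E)\ge e^{-2.75c}P_*(E)^{1+6c}$ for all events $E$. He lowers the coefficient $6$ to about $4.8$ at the cost of the prefactor, and shows that for $c\le1$ it cannot go below $0.045$. The proof of Theorem 1 closes this gap.

**Corollary 3.** *For every event $E$,*
$$
P_0(E)\ge e^{-c}\,P_*(E)^{e^u},\qquad\text{where } e^u\le\min\{1+c,\ e^{c/4}\}.
$$
*No smaller exponent is valid with a positive prefactor depending only on $c$.*

Corollaries 2 and 3 are proved in Appendix F.

## 5 Conclusion

The privacy loss of a conversation with a KL-regularized policy is controlled, at every length, by how far the user departs from the policy's model. We computed the loss exactly when there is no departure, and found the exact rate at which departures increase it.

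Our results assume an exactly optimized policy and a public model, and (3) leaves an additive $O(\log\kappa)$ gap. The stopping rule also charges faithful users for the entropy of their messages. It would be useful to have an efficient rule that spares such users and still protects against all others.

## A Proof of Lemma 1

Let $V,Q$ and $V',Q'$ solve (1) for the two datasets. Put $W(x)=(V'-V)(x)/\eta+C$ and $W(x,a)=(Q'-Q)(x,a)/\eta+C$, with $C$ chosen so that $W(\tau)\in I$ for all transcripts. Both identities in (2) follow from the definitions. The first implies $e^{W(x)}=\sum_a\pi(a\mid x)e^{W(x,a)}$. Each value of $W$ therefore lies between the smallest and largest values at the next move, and backward induction gives $W\in I$.

For the converse, take $r(\cdot;\mathcal D)=0$ and $r(\tau;\mathcal D')=\eta W(\tau)$. Then $V=Q=0$, while $V'$ and $Q'$ equal $\eta W$. ∎

We use the lemma in two ways.

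**Upper bounds.** Call a function $\Phi(\ell,m)$ on $\{\ell+m\in I\}$ *biconcave* if it is concave in $m$ for fixed $\ell$, and concave in $e^\ell$ for fixed $m$. Let $t$ be a constant. By Jensen's inequality, the conditional expectation of $\Phi(L-t,M+t)$ does not increase at an agent's move, whoever the user is. Nor does it increase at a faithful user's move.

**Examples.** We specify instances by splitting values of $W$.

- The *agent splits* $w$ into $p<q$ if its two actions have these values and $\pi_0$ chooses $q$ with probability $(e^w-e^p)/(e^q-e^p)$.
- The *model splits* $w$ into $p<q$ if the two messages have these values and $T$ chooses $q$ with probability $(w-p)/(q-p)$.

Unspecified moves leave $W$ unchanged. In particular, $W$ stays at an endpoint of $I$ once it gets there. By the converse in Lemma 1, any such scheme in an interval of length $c$ is an instance of range $c$.

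## B A family of biconcave functions

Write $\chi(v)=2\cosh v-2$ and $\Lambda(v)=2v+2\sinh v$, so that $\chi(u)=\lambda$ and $\Lambda(u)=c$. For $v\ge0$ we have $\sqrt{\chi(v)}=2\sinh(v/2)$, and hence $d\Lambda/d\sqrt\chi=4\cosh(v/2)$. Thus $\Lambda$ is a convex function of $\sqrt\chi$ that vanishes at $0$, and
$$
\Lambda(v)/\sqrt{\chi(v)}\ \text{ is increasing on }(0,\infty)\text{ and at least }4. \tag{4}
$$
In particular $\lambda\le c^2/16$. From now on $\beta=\alpha-1$.

**Lemma 2.** *Let $\alpha>1$ and $0<\theta\le1$, and let $v>0$ solve $\alpha\beta\chi(v)=\theta$. Put*
$$
b_0(w)=\alpha e^{-\beta w}-\beta e^{-\alpha w},\qquad d_+=(1-e^{-v})(\alpha e^v-\beta),\qquad d_-=(e^v-1)(\alpha e^{-v}-\beta).
$$
*Then $d_+>0$, and $d_-\ge0$ with equality exactly when $\theta=1$. The interval $J=[-v-d_-,\,v+d_+]$ has length $\Lambda(v)$. There is a function $b:J\to[0,1]$, equal to $b_0$ on $[-v,v]$, such that:*

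1. *$f=b^{1/\theta}$ is concave, and $f(0)=1$;*
2. *$e^{\alpha\ell}b(\ell+m)$ is biconcave;*
3. *on each nondegenerate outer piece of $J$, the function $f$ is affine and vanishes at the outer endpoint, and $(b_0'/b_0)(\pm v)=\mp\theta/d_\pm$.*

*Proof.* Since $\chi(\log(\alpha/\beta))=1/(\alpha\beta)$, we have $v\le\log(\alpha/\beta)$, with equality exactly when $\theta=1$. This gives the signs of $d_\pm$ and shows that $b_0>0$ on $(-v,v]$. Using $\alpha-\beta=1$, we get $d_++d_-=(e^v-1)(1+e^{-v})=2\sinh v$.

Differentiation gives
$$
b_0'^2-b_0b_0''=\alpha\beta e^{-(\alpha+\beta)w},\qquad b_0'^2=\alpha^2\beta^2e^{-(\alpha+\beta)w}\chi(w).
$$
Where $b_0>0$, the second derivative of $b_0^{1/\theta}$ therefore has the sign of
$$
b_0'^2-\theta(b_0'^2-b_0b_0'')=\alpha^2\beta^2e^{-(\alpha+\beta)w}\big(\chi(w)-\chi(v)\big).
$$
So $f=b_0^{1/\theta}$ is concave on $[-v,v]$. Extend it by its tangent line at $v$ and, if $\theta<1$, by its tangent line at $-v$. The extension is concave. It is $C^2$ at the junctions, because $f''$ vanishes there.

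On the middle piece, for $w\ne0$,
$$
\frac f{f'}=\frac{\theta b_0}{b_0'}=\chi(v)\,\frac{\alpha e^w-\beta}{1-e^w}.
$$
This equals $\mp d_\pm$ at $w=\pm v$, so the tangent lines vanish at the endpoints of $J$. Put $b=f^\theta$. Since $f(0)=1$ and $f'(0)=0$, we have $b\le1$. This proves items 1 and 3.

For item 2, the second derivative of $X^\alpha b(m+\log X)$ in $X$ is $X^{\alpha-2}\mathcal Lb$, where
$$
\mathcal Lb=b''+(\alpha+\beta)b'+\alpha\beta b .
$$
On the middle piece $\mathcal Lb_0=0$. On an outer piece, $b$ is a positive multiple of $y^\theta$, where $y\in(0,d_\pm]$ is the distance to the endpoint of $J$. There $\mathcal Lb$ has the sign of
$$
\alpha\beta y^2\mp(\alpha+\beta)\theta y-\theta(1-\theta).
$$
This convex quadratic is nonpositive at $y=0$. It vanishes at $y=d_\pm$, since $b$ is $C^2$ at the junction. Hence $\mathcal Lb\le0$ throughout the interior of $J$. As $b$ is continuous on $J$, item 2 follows. ∎

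## C Proof of Theorem 1

Let $\psi(y)=y+1-e^{-y}$, which is increasing. For all real $\ell$ and $y$,
$$
(e^\ell-1)(\ell-\psi(y))\ge-\chi(y). \tag{5}
$$
Indeed, the derivative of the left side in $\ell$ is $e^\ell(\psi(\ell)-\psi(y))$. So the minimum is at $\ell=y$, where equality holds.

**Upper bound for $\epsilon\le\epsilon_*$.** Put $v=(c-\epsilon)/2$. Then $v\ge u$, so $\epsilon\le2\sinh v$. Apply Lemma 1 with $I=[-v,v+\epsilon]$, and define
$$
F(\ell,m)=\chi(v)+(e^\ell-1)(e^v-1-m),\qquad K=e^v-e^{-v-\epsilon}.
$$
We claim that
$$
F(\ell,m)\ge K(e^\ell-e^\epsilon)_+\qquad\text{whenever }\ell+m\in I. \tag{6}
$$

If $\ell\le0$, then $m\ge-v-\ell$ and (5) give
$$
F\ge\chi(v)+(e^\ell-1)(\ell-\psi(-v))\ge0 .
$$

If $\ell\ge0$, then $m\le v+\epsilon-\ell$ gives $F\ge\chi(v)+(e^\ell-1)(\ell-A)$, where $A=v+\epsilon+1-e^v$. Since $\psi(v)-A=2\sinh v-\epsilon\ge0$, inequality (5) gives $F\ge0$. Since also $A=\psi(v+\epsilon)-K$, it gives
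$$
F\ge\chi(v)-\chi(v+\epsilon)+K(e^\ell-1)=K(e^\ell-e^\epsilon).
$$
The last step uses $\chi(v+\epsilon)-\chi(v)=K(e^\epsilon-1)$. This proves (6).

The function $F$ is biconcave, and $F(0,m)=\chi(v)$ for all $m$. Therefore
$$
\mathbb E(e^L-e^\epsilon)_+\le\frac{\chi(v)}K=\frac{e^\epsilon(e^v-1)^2}{e^c-1}=\delta_c(\epsilon).
$$

**Upper bound for $\epsilon=\epsilon_*+t$ with $t>0$.** Keep $I=[-u,u+\epsilon_*]$, $F$ and $K$ from the case $\epsilon=\epsilon_*$. Take $\alpha=\alpha_*$, so that
$$
e^u=\frac\alpha\beta,\qquad \epsilon_*=\frac1\alpha+\frac1\beta,\qquad F=\frac1{\alpha\beta}+(e^\ell-1)\Big(\frac1\beta-m\Big).
$$
Lemma 2 with $\theta=1$ has $v=u$ and $J=I$. It provides the nonnegative biconcave function
$$
G(\ell,m)=\frac{e^{\alpha\ell}b(\ell+m)}{\alpha\beta}=
\begin{cases}
e^{\ell-\beta m}/\beta-e^{-\alpha m}/\alpha, & \ell+m\le u,\\
e^{\alpha(\ell-u)}(u+\epsilon_*-\ell-m)/\beta, & \ell+m\ge u .
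\end{cases}
$$
Let $\Phi=G$ on the quadrant $\{m\ge0,\ \ell\le u\}$, and $\Phi=F$ elsewhere. We check the two edges of the quadrant.

- On $m=0$, $-u\le\ell\le u$, both functions equal $e^\ell/\beta-1/\alpha$, and both have $m$-derivative $1-e^\ell$.
- On $\ell=u$, $0\le m\le\epsilon_*$, both equal $(\epsilon_*-m)/\beta$, and both have $\ell$-derivative $(\alpha/\beta)(1/\beta-m)$.

Along each coordinate line, $\Phi$ thus consists of concave pieces that meet with equal values and slopes. So $\Phi$ is biconcave. Moreover $\Phi\ge K(e^\ell-e^{\epsilon_*})_+$. Outside the quadrant this is (6), and inside it the right side is zero because $\ell\le u\le\epsilon_*$.

Next, $\Phi(-t,m)\le\lambda e^{-\alpha t}$ for every admissible $m$. For $m\ge0$ this follows from $b\le1$. For $m<0$, the point $(-t,0)$ is also admissible and $F(-t,\cdot)$ is increasing, so $\Phi(-t,m)\le F(-t,0)=G(-t,0)$. Consequently
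$$
\mathbb E(e^L-e^\epsilon)_+=e^t\,\mathbb E(e^{L-t}-e^{\epsilon_*})_+\le\frac{e^t}K\,\mathbb E\,\Phi(L-t,M+t)\le\frac\lambda K\,e^{-\beta t}=\delta_c(\epsilon).
$$

**Lower bound for $\epsilon\le\epsilon_*$.** Take $H=1$ and $v=(c-\epsilon)/2$, and let the agent split $0$ into $-v$ and $v+\epsilon$. Then $L=v+\epsilon$ with probability $(e^v-1)/(e^c-1)$, which attains $\delta_c(\epsilon)$.

**Lower bound for $\epsilon=\epsilon_*+t$.** Work in $[-u,u+\epsilon_*]$, and put $\xi=t/N$ for large $N$.

1. The agent splits $0$ into $-u$ and $u$. The value $u$ has probability $1/(1+e^u)$.
2. In each of $N$ rounds, the model splits $u$ into $u-\xi$ and $u+\epsilon_*$. The agent then splits $u-\xi$ into $-u$ and $u$.
3. In a final turn, the agent splits $u$ into $-u$ and $u+\epsilon_*$.

A round that returns to $u$ adds $\xi$ to $L$. This happens with probability
$$
\frac{\epsilon_*}{\epsilon_*+\xi}\cdot\frac{e^{u-\xi}-e^{-u}}{e^u-e^{-u}}=1-\frac{1+e^u}{\epsilon_*}\,\xi+O(\xi^2)=1-\alpha_*\xi+O(\xi^2).
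$$
Let $E$ be the event that all rounds return to $u$ and the final action has value $u+\epsilon_*$. On $E$ we have $L=u+\epsilon$. As $N\to\infty$,
$$
P(E)\to\frac{e^u-1}{e^c-1}\,e^{-\alpha_*t},\qquad P'(E)=e^{u+\epsilon_*+t}P(E). \tag{7}
$$
Hence $P'(E)-e^\epsilon P(E)\to\delta_c(\epsilon)$. ∎

### C.1 Proof of Proposition 1

By (2), each turn changes $L$ by at most $c$. For the converse, work in $[0,c]$ and start at a small $\xi>0$. Repeatedly let the agent split $\xi$ into $0$ and $c-\xi$, and let the model split $c-\xi$ into $\xi$ and $c$. With positive probability $L=H(c-2\xi)$. Now let $\xi\to0$. ∎

## D Proof of Theorem 2

**A moment inequality for every user.** Put $\theta=\alpha\beta\lambda/\gamma^2\le1$, and take $v,J,b,f$ from Lemma 2. Then $\chi(v)=\lambda/\gamma^2$, so (4) gives $\Lambda(v)\ge c/\gamma$. We may therefore apply Lemma 1 with the dilated interval $I=\gamma J$. Since $f$ is concave and nonnegative on $J$, with $f(0)=1$,
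$$
1-\gamma\le f\le1\quad\text{on }I. \tag{8}
$$

Let $Z$ also denote its partial products, with $Z^{-\theta}=0$ after a message of model probability zero. We claim that $Y=e^{\alpha L}Z^{-\theta}b(W)$ is a supermartingale. At an agent's move this follows from item 2 of Lemma 2. At a user's move, let $w$ be the current value of $W$ and $w_s$ its value after message $s$. Concavity of $y\mapsto y^\theta$, then concavity of $f$ together with (2), give
$$
\sum_{s:\,U(s)>0}U(s)\Big(\frac{T(s)f(w_s)}{U(s)}\Big)^\theta\le\Big(\sum_sT(s)f(w_s)\Big)^\theta\le f(w)^\theta .
$$
This proves the claim. Initially $Y\le1$, so (8) yields
$$
\mathbb E\big[e^{\alpha L}Z^{-\theta}\big]\le(1-\gamma)^{-\theta}. \tag{9}
$$
If $Z\le e^\kappa$, taking logarithms and dividing by $\beta$ gives the upper bound in (3).

**The lower bound in (3).** Now take $\theta=\alpha\beta\lambda<1$ in Lemma 2. Then $v=u$, both $d_\pm$ are positive, and $J$ has length $c$. Fix a small $\xi>0$, and let $N=\lfloor\kappa/\xi\rfloor$ and $H=N+1$. Start at $W=0$.

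- At each turn the agent splits the current value, if it lies in $(-u,u)$, into $-u$ and $u$.
- The model splits $u$ into $u-\xi d_+$ and $u+d_+$. It splits $-u$ into $-u-d_-$ and $-u+\xi d_-$.
- The user always sends the message that moves $W$ towards $0$.

That message has model probability $1/(1+\xi)$ in both cases. So $Z=(1+\xi)^N\le e^\kappa$.

With this user, $W$ stays in $[-u,u]$. The function $e^{\alpha\ell}b_0(\ell+m)$ is affine in $e^\ell$, so the agent's moves preserve the expectation of $e^{\alpha L}b_0(W)$. By item 3 of Lemma 2, each user's move multiplies this quantity by $1+\theta\xi+O(\xi^2)$. Since $b_0\le1$,
$$
\mathbb Ee^{\alpha L}\ge\big(1+\theta\xi-O(\xi^2)\big)^N\longrightarrow e^{\theta\kappa}\qquad(\xi\to0).
$$
Thus $R_\alpha(c,\kappa)\ge\theta\kappa/\beta=\alpha\lambda\kappa$.

**Orders $\alpha\ge\alpha_*$.** Since $D_\alpha$ is nondecreasing in $\alpha$, it suffices to treat $\alpha=\alpha_*$ and a faithful user. Use the $N$-round example of Appendix C. For $0\le j<N$, the process first reaches $u+\epsilon_*$ in round $j+1$ with probability
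$$
\frac1{1+e^u}\big(1-\alpha_*\xi+O(\xi^2)\big)^j\frac{\xi}{\epsilon_*+\xi},
$$
and then $L=u+j\xi$. Summing over $j$ gives
$$
\liminf_{N\to\infty}\mathbb Ee^{\alpha_*L}\ge\frac{t\,e^{\alpha_*u}}{(1+e^u)\,\epsilon_*}.
$$
The right side is unbounded in $t$. ∎

### D.1 Proof of Corollary 1

Take $\gamma=3/4$ and $\beta=\min\{2/c,\sqrt{\log(1/\delta)/\rho}\}$. Since $c\le1$, we have $\alpha\beta\le6/c^2$. Hence $\theta=\alpha\beta\lambda/\gamma^2\le\alpha\beta c^2/9<1$. By (9),
$$
P'(L>\epsilon,\ Z\le e^\kappa)\le e^{-\beta\epsilon+\theta\kappa}\,\mathbb E\big[e^{\alpha L}Z^{-\theta}\big]\le e^{\beta(\alpha\rho-\epsilon)}.
$$
The stated $\epsilon$ is at least $\rho+\beta\rho+\log(1/\delta)/\beta$, so this probability is at most $\delta$. Thus $P'(L>\epsilon)\le\delta+\delta'$, which implies $(\epsilon,\delta+\delta')$-DP. ∎

## E Proof of Theorem 3

Halting is determined by the transcript, so the likelihood ratio of the halted transcript is still $e^L$, with $L$ summed over the actions taken. Every user is a mixture of deterministic users, and $\mathbb Ee^{\alpha L}$ is linear in the mixture. It therefore suffices to treat a deterministic user.

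Choose $\theta,b,f,I$ as in the first part of Appendix D, and let $Y=e^{\alpha L-\theta\sigma}b(W)$. The agent's moves do not increase its conditional expectation. Suppose the user sends $s$, moving $W$ from $w$ to $w_s$. Concavity and nonnegativity of $f$ give $T(s)f(w_s)\le f(w)$. Inequality (8) gives $(1-\gamma)f(w_s)\le f(w)$. So
$$
\max\{T(s),1-\gamma\}^\theta\,b(w_s)\le b(w),
$$
and the move does not increase $Y$.

Because the user is deterministic, it is known after each action whether the next message will cause a halt. The time of the last action is thus a bounded stopping time. At that time $\sigma\le\kappa$ and $b(W)\ge(1-\gamma)^\theta$. Optional stopping gives $\mathbb Ee^{\alpha L}\le e^{\theta\kappa}(1-\gamma)^{-\theta}$, which is the upper bound.

For the lower bound, the steering user of Appendix D has $\sigma\le N\log(1+\xi)\le\kappa$, and so is never halted. ∎

## F Proofs of Corollaries 2 and 3

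**Corollary 2.** The log-likelihood is $\sum_i\big[y_i\langle\omega,z_i\rangle-\log(1+e^{\langle\omega,z_i\rangle})\big]$. On the ball we have $|\langle\omega,z_i\rangle|\le2B$, so it is strongly concave with modulus $\mu/(2+2\cosh2B)$. Flipping label $i$ adds $\pm\langle\omega,z_i\rangle$ to it.

Let $\Delta$ be the difference of the two constrained maximizers. Adding their first-order optimality conditions gives
$$
\frac{\mu\|\Delta\|^2}{2+2\cosh2B}\le|\langle z_i,\Delta\rangle|\le2\|\Delta\|.
$$
The two rewards differ by $\langle\Delta,\phi(\tau)\rangle$. This lies in an interval of length $2\|\Delta\|\le8(1+\cosh2B)/\mu$. ∎

**Corollary 3.** Let $W=V/\eta$ at states and $W=Q/\eta$ at state–action pairs, where $V,Q$ are the discounted soft-optimal values. If the path is killed after $(s,a)$, give the killed state the value $W=c\,r(s,a)$. Then $W\in[0,c]$. The discounted Bellman equation becomes (2), with $\pi$ the reference policy and $\pi'$ the optimum.

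The upper bounds of Appendix C use only (2), so they hold after any fixed number of turns. Paths are almost surely finite, so by Fatou's lemma they hold for the whole path. Thus $P_*(E)\le e^\epsilon P_0(E)+\delta_c(\epsilon)$ for all $\epsilon\ge0$.

Let $q=P_*(E)>0$ and take $\epsilon=\epsilon_*+(e^u-1)\log(1/q)$. Then
$$
\delta_c(\epsilon)=q\,\delta_c(\epsilon_*)=q\,(1-e^{-u})\frac{e^c-e^{c-u}}{e^c-1}\le q\,(1-e^{-u}).
$$
It follows that $P_0(E)\ge qe^{-u-\epsilon}=e^{u-c}q^{e^u}$. The bounds on $e^u$ follow from $4u\le c$ and $e^u-1\le2\sinh u\le c$.

For sharpness, view the $N$-round example of Appendix C as an MDP whose states record the turn and the value of $W$. Make the two endpoints absorbing, with reward $1$ at the upper endpoint and reward $0$ at all other states. Let $H_{\rm eff}\to\infty$ with $\eta=H_{\rm eff}/c$. By backward induction over the finitely many rounds, $V/\eta$ and $Q/\eta$ converge to $W+u$. So the probabilities of $E$ converge to those in the example.

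By (7), $P_0(E)$ and $P_*(E)$ can therefore be made arbitrarily close to $C_1e^{-\alpha_*t}$ and $C_2e^{-(\alpha_*-1)t}$, where $C_1,C_2>0$ depend only on $c$. Letting $t\to\infty$ forces the exponent to be at least $\alpha_*/(\alpha_*-1)=e^u$. ∎
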